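\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Stwo}{\mathbb{S}^2}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\vt}{\vartheta}
\newcommand{\vp}{\varphi}
\newcommand{\Ns}{N_{\mathrm{side}}}
\DeclareMathOperator{\arccosh}{arccosh}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Stable Recovery of Spin Random Fields from Iso-Latitude Samples\\ near the Critical Rate}
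\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A spin $s$ field of bandwidth $L$ on the sphere has $(L+1)^2-s^2$ harmonic coefficients, while the classical alias-free schemes use about $2L^2$ samples or more. This paper shows that the factor two can be removed without giving up either stability or rings of equispaced nodes. We give an explicit rule that assigns the ring sizes $1,3,\ldots,2M-1$ to $M$ equiangular or Gauss--Legendre colatitudes. For every $\varepsilon>0$ and all large $M$, the resulting $M^2$ samples recover all fields of bandwidth $(1-\varepsilon)M$, with a condition number bounded independently of $M$ and of the spin. The bound depends on $\varepsilon$ and is not effective. A second grid has exactly one node per coefficient and, for fixed spin, condition number $\exp(O(\sqrt L\log L))$. Finally, an explicit rotation of the rings makes the HEALPix grid uniformly stable at high resolution for $L\le\lambda\Ns$, for each $\lambda<\sqrt{3\pi}$. This range contains the customary bandwidth $3\Ns-1$, and no rotation of the rings improves the constant. We deduce bounds on the aliasing errors in the harmonic coefficients and in the $E$ and $B$ spectra of isotropic fields of finite variance.
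\end{abstract}

\section{Introduction}

\subsection{Motivations}
The polarization of the Cosmic Microwave Background and the weak lensing shear are modelled as spin random fields on the sphere (see \cite[Chapter 12]{MP}). Their harmonic coefficients have to be computed from finitely many samples. In practice the nodes are placed on $O(L)$ circles of latitude, where $L$ is the bandwidth, and are equispaced on each circle. A harmonic transform then costs $O(L^3)$ operations.

Sampling confounds different coefficients with one another. This effect was described by Li and North \cite{LN} for scalar fields, and in \cite{DP} for spheres of higher dimension. Durastanti \cite{D} located the aliases of spin fields for the Gauss--Jacobi and equiangular schemes, and showed that they disappear for band-limited fields when there are more than $L$ rings with more than $2L$ nodes each. The sampling theorems of \cite{DH} and \cite{MW} use about $4L^2$ and $2L^2$ nodes. All these counts are at least twice the number of unknowns. Grids whose rings have different sizes, such as HEALPix \cite{G}, lie outside the framework of \cite{D}. It is therefore natural to ask how few samples such a grid needs for the aliases to be removed in a stable way.

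Shortening the rings in proportion to their circumference, as in the reduced Gaussian grids of meteorology \cite{HS}, leads to about $(4/\pi)L^2$ nodes. Cheng and Yu \cite{CY} obtain exact cubature with about $(13/8)L^2$ nodes from general positive measures on circles of latitude. If the ring structure is abandoned, $(1+\varepsilon)L^2$ nodes suffice for stable recovery. One can use Fekete points \cite{MO} or spectral sparsification \cite{BSS}; see also \cite{H}. These nodes come from large optimization problems and are not given by a formula.

At the other extreme, rings with $1,3,5,\ldots$ nodes determine a band-limited function from exactly one sample per coefficient \cite{GL}. Khalid, Kennedy and McEwen \cite{KKM} built a harmonic transform on this fact. It was extended to spin fields in \cite{EKKM}, and its cost was recently reduced to $O(L^3)$ in \cite{K}. The difficulty is the conditioning, which depends strongly on the latitude given to each ring. In these works the placement is found by a greedy numerical search, and its stability is assessed by experiment. To our knowledge, no grid made of $O(L)$ rings of equispaced nodes has been proved to be stable with $(1+\varepsilon)L^2$ nodes for small $\varepsilon$, or to have subexponential condition number with one node per coefficient.

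\subsection{Aim of the paper}
We construct grids with each of these properties.

Theorem \ref{th:shuffle} gives a closed rule for placing rings of sizes $1,3,\ldots,2M-1$. For each $\varepsilon>0$ and large $M$, the grid is uniformly stable for all bandwidths $L\le(1-\varepsilon)M$ and all spins. Thus, for fixed spin, the number of nodes and the number of rings can both be brought arbitrarily close to their minimal values. The rule makes the size jump irregularly from one ring to the next. Proposition \ref{prop:smooth} shows that some irregularity is necessary on equiangular rings.

Theorem \ref{th:layer} treats the case without oversampling. It gives a different grid, with exactly $(L+1)^2-s^2$ nodes on $L+1-s$ rings, whose condition number is $\exp(O(\sqrt L\log L))$ for fixed $s$.

Theorem \ref{th:twist} determines what can be achieved with the latitudes and ring sizes of HEALPix when each ring may be rotated. The best threshold for stability is $L\sim\sqrt{3\pi}\,\Ns\approx3.07\,\Ns$, and a quadratic sequence of rotations attains it.

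Several ingredients are borrowed. Passing to planar limits is Beurling's method \cite{B}, recently used for polynomial spaces in \cite{H}. The step from uniform to quadratic norms follows \cite{MO,OU}. Eliminating azimuthal orders from the highest down is the mechanism of \cite{KKM}; see \cite{BF} for a related recursion on unions of lattices. Groups of staggered rings were used by zu Castell, La\'in Fern\'andez and Xu \cite{CLX} to prove unisolvence for scalar functions. The proof of Lemma \ref{lem:chirp} is in the spirit of the duality of Matei and Meyer \cite{MM}.

\subsection{Plan of the paper}
Section \ref{sec:back} recalls the required facts on spin functions and on Fourier analysis. Section \ref{sec:grids} defines the sampling schemes. Section \ref{sec:main} states the results, and Section \ref{sec:ex} illustrates two of the constructions. The proofs are in Section \ref{sec:proofs}.

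\section{Background}\label{sec:back}

\subsection{Band-limited spin functions}
Let $\vt$ be the colatitude and $\vp$ the longitude. For integers $0\le s\le L$, let $\HH_{L,s}$ be the span of the orthonormal spin harmonics $Y_{\ell,m;s}$ with $s\le\ell\le L$ and $|m|\le\ell$. We write $\|\cdot\|$ for the $L^2$ norm. By the expression of the harmonics through Jacobi polynomials \cite{MP}, the elements of $\HH_{L,s}$ are the sums $f=\sum_{|m|\le L}f_m(\vt)e^{\ii m\vp}$ with
\begin{equation}\label{eq:profile}
f_m(\vt)=\Big(\sin\frac\vt2\Big)^{|m+s|}\Big(\cos\frac\vt2\Big)^{|m-s|}q_m(\cos\vt),\qquad \deg q_m\le L-\max(|m|,s).
\end{equation}
If $f\in\HH_{L,s}$ and $h\in\HH_{d,0}$, then $hf\in\HH_{L+d,s}$ and $|f|^2\in\HH_{2L,0}$.

We can view $f\in\HH_{L,s}$ as a function on the frame bundle $SO(3)$, where it is a combination of Wigner functions of degree at most $L$. Such a combination is a trigonometric polynomial of degree at most $L$ along each coset of a one-parameter subgroup. Bernstein's inequality therefore gives
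\begin{equation}\label{eq:bern}
\|Z_1\cdots Z_kf\|_\infty\le L^k\|f\|_\infty
\end{equation}
for left-invariant vector fields $Z_j$ that generate rotations at unit speed. Together with Taylor's formula, Bernstein's inequality also gives the following fact.
\begin{itemize}
\item[(Z)] If a nonzero trigonometric polynomial with frequencies in $[-b,b]$ has a zero of order $k$, then every maximum point of its modulus is at distance at least $k/(eb)$ from that zero.
\end{itemize}

Let $\chi$ be smooth and compactly supported on $[0,\infty)$, and equal to one near $0$. Put $\Psi_M=\sum_\ell\chi(\ell/M)\frac{2\ell+1}{4\pi}P_\ell$, where $P_\ell$ is the Legendre polynomial. By \cite{NPW},
\begin{equation}\label{eq:loc}
|\Psi_M(\cos\vt)|\le CM^2(1+M\vt)^{-4}.
\end{equation}
By the Mehler--Heine formula \cite[Theorem 8.1.1]{S}, $M^{-2}\Psi_M(\cos(|v|/M))$ converges, locally uniformly in $v\in\mathbb R^2$, to the function with Fourier transform $\chi(|\xi|)$.

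\subsection{Spin random fields}
We consider centred isotropic fields $T_s=\sum_{\ell\ge s}\sum_m a_{\ell,m;s}Y_{\ell,m;s}$ of finite variance:
\begin{equation}\label{eq:iso}
\Ex\big[a_{\ell,m;s}\overline{a_{\ell',m';s}}\big]=C_{\ell;s}\,\delta_\ell^{\ell'}\delta_m^{m'},\qquad \sum_\ell(2\ell+1)C_{\ell;s}<\infty .
\end{equation}
The series converges in mean square at each point. We write $a_{\ell,m;s}=a_{\ell,m;E}+\ii a_{\ell,m;B}$ for the splitting into electric and magnetic parts. For each $\ell$ this splitting is real-linear and orthogonal. We set $C_{\ell,E}=(2\ell+1)^{-1}\sum_m\Ex|a_{\ell,m;E}|^2$, and define $C_{\ell,B}$ likewise.

\subsection{Two classical theorems}
The \emph{spectrum} of a bounded function or sequence is the support of its Fourier transform. The following results are needed only for Theorem \ref{th:twist}.
\begin{itemize}
\item[(K)] Suppose that $\Sigma\subset\mathbb Z$ has density $D$, uniformly over long intervals, and that $I$ is an arc of length greater than $2\pi D$. Then there is $c>0$ such that $\int_I|\widehat w|^2\ge c\int_0^{2\pi}|\widehat w|^2$ for all $w\in\ell^2(\mathbb Z)$ supported on $\Sigma$ (Kahane \cite{Ka}).
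\item[(R)] Let $\alpha$ be irrational. Any two pairs of unitary operators satisfying $UV=e^{2\pi\ii\alpha}VU$ generate $C^*$-algebras which are isomorphic by a map that sends one pair to the other \cite[Theorem VI.1.4]{Da}.
\end{itemize}

\section{Iso-latitude sampling methods}\label{sec:grids}

A \emph{ring grid} $X$ is given by distinct colatitudes $\vt_p\in(0,\pi)$, sizes $n_p\ge1$ and offsets $\epsilon_p\in\mathbb R$. Its nodes are
\[
\Big(\vt_p,\ \frac{2\pi}{n_p}(q+\epsilon_p)\Big),\qquad q=0,\ldots,n_p-1 .
\]
When discussing uniform stability, we consider families $(X_M)$ whose nodes do not cluster.

\begin{condition}\label{c:sep}
There are constants $c,C>0$ such that $|X_M|\ge cM^2$ and every cap of radius $1/M$ contains at most $C$ nodes of $X_M$.
\end{condition}

Throughout, $\gamma=(\sqrt5-1)/2$ and $\{\cdot\}$ denotes the fractional part.

\subsection{The shuffled scheme}

\begin{condition}[\textbf{Shuffled sampling}]\label{c:shuffle}
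There are $M$ rings, with arbitrary offsets. With the convention $\vt_0=0$ and $\vt_{M+1}=\pi$, the colatitudes satisfy
\[
|\vt_p-\pi p/M|\le C/M,\qquad \vt_{p+1}-\vt_p\ge c/M\qquad(0\le p\le M),
\]
where $c,C>0$ do not depend on $M$. Put $\bar p=\min(p,M+1-p)$ and
\begin{equation}\label{eq:score}
\nu_p=\sin\vt_p\,\sqrt{1-\{\bar p\gamma\}^2},\qquad p=1,\ldots,M.
\end{equation}
The sizes $1,3,\ldots,2M-1$ are assigned to the rings in increasing order of $\nu_p$, with ties broken arbitrarily.
\end{condition}

This grid has $M^2$ nodes. The equiangular colatitudes $\vt_p=\pi(p-\frac12)/M$ are admissible. So are the Gauss--Legendre colatitudes, by Bruns' inequalities \cite[Theorem 6.21.2]{S}.

\subsection{The layered scheme}

\begin{condition}[\textbf{Layered sampling}]\label{c:layer}
Let $0\le s\le L$ with $L\geq1$, and put $M=L+1$ and $r=2\lceil\sqrt{(s+1)M}\,\rceil$. Write $M-s=r_1+\cdots+r_K$, where $r_i=r$ for $i<K$ and $1\le r_K\le r$. Put
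\[
L_1=L,\qquad L_{i+1}=L_i-r_i,\qquad N_i=2L_i+2-r_i .
\]
Layer $i$ consists of $r_i$ rings of size $N_i$. Its $j$th ring has offset $j/2$, and its colatitude is given by
\[
\cot\vt_{i,j}=\varrho_i\cos\frac{(2j-1)\pi}{2r_i},\qquad \varrho_i=(1+k_iM^{-4})\sqrt{4M^2/N_i^2-1}.
\]
Here $k_i\ge0$ is the least integer for which these cotangents are at distance at least $M^{-7}$ from those of all earlier layers.
\end{condition}

The integers $k_i$ serve only to keep the rings apart. We will see that they exist and that $k_i\le M^2$. Since $r_iN_i=(L_i+1)^2-(L_{i+1}+1)^2$ and $L_{K+1}=s-1$, the grid has exactly $(L+1)^2-s^2$ nodes.

\subsection{The twisted HEALPix scheme}

\begin{condition}[\textbf{HEALPix rings}]\label{c:hp}
There are $4M-1$ rings, where $M=\Ns$, of sizes $n_p=4\min(p,M,4M-p)$. Their colatitudes satisfy $\vt_{4M-p}=\pi-\vt_p$ and
\[
\cos\vt_p=1-\frac{p^2}{3M^2}\quad(p\le M),\qquad \cos\vt_p=\frac{4M-2p}{3M}\quad(M\le p\le3M).
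\]
\end{condition}

These are the latitudes and sizes of \cite{G}, so there are $12M^2$ nodes. The standard grid has offsets $0$ and $1/2$. We call the grid \emph{twisted} if $\epsilon_p=\gamma p^2$.

\section{Stable removal of aliases}\label{sec:main}

\subsection{The aliasing matrix and the Nyquist rate}
With equal weights, the aliasing function of \cite{D} is
\[
\tau_s(\ell,m;u,v)=\frac{4\pi}{|X|}\sum_{x\in X}Y_{u,v;s}(x)\overline{Y_{\ell,m;s}(x)} .
\]
Let $A$ and $B$ be the extreme eigenvalues of its restriction to $\ell,u\le L$. They are the best constants in
\begin{equation}\label{eq:MZ}
A\|f\|^2\le\frac{4\pi}{|X|}\sum_{x\in X}|f(x)|^2\le B\|f\|^2,\qquad f\in\HH_{L,s}.
\end{equation}
If $A>0$, least squares removes all the aliases of a band-limited field, and $B/A$ is the \emph{condition number}. Positivity of $A$ requires at least $(L+1)^2-s^2$ nodes. Taking $m=0$ in \eqref{eq:profile} shows that it also requires at least $L+1-s$ rings.

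A family $(X_M)$ is \emph{stable at rate $\lambda$} if $B$ and $1/A$ are bounded, uniformly over all sufficiently large $M$ and all $0\le s\le L\le\lambda M$. Its \emph{Nyquist rate} $\lambda^*$ is the supremum of these $\lambda$.

\subsection{Sampling near and at the critical rate}

\begin{theorem}\label{th:shuffle}
Under Condition \ref{c:shuffle}, $\lambda^*=1$. In particular, for every $\varepsilon\in(0,1)$ there are positive constants $A_\varepsilon$, $B_\varepsilon$ and $M_\varepsilon$ such that
\[
A_\varepsilon\|f\|^2\le\frac{4\pi}{M^2}\sum_{x\in X_M}|f(x)|^2\le B_\varepsilon\|f\|^2
\]
whenever $M\ge M_\varepsilon$, $0\le s\le L\le(1-\varepsilon)M$ and $f\in\HH_{L,s}$.
\end{theorem}

The same grid therefore serves for temperature and for polarization. One application of the aliasing matrix costs $O(M^3)$ operations. Hence conjugate gradients recover the coefficients to relative accuracy $\delta$ in $O_\varepsilon(M^3\log(2/\delta))$ operations.

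The factor $\sqrt{1-\{\bar p\gamma\}^2}$ in \eqref{eq:score} is the half-length of a horizontal chord of the unit disc at an equidistributed height. Locally the frequencies of the field fill a disc, and each ring supplies the samples for one chord. Slowly varying sizes cannot achieve the same efficiency.

\begin{proposition}\label{prop:smooth}
Let $X_M$ have $M$ equiangular rings with arbitrary offsets, and assume Condition \ref{c:sep}. Suppose that $n_p=Mw(\vt_p)+o(M)$ uniformly in $p$, where $w$ is continuous and positive on $(0,\pi)$. Then
\[
\lambda^*\le\frac12\sqrt{1+w(\vt)^2/\sin^2\vt}\qquad\text{for all }\vt\in(0,\pi).
\]
In particular, $\lambda^*=1$ forces $|X_M|\ge(2\sqrt3/\pi-o(1))M^2$.
\end{proposition}

For example, let the sizes $1,3,\ldots,2M-1$ increase from the two poles towards the equator, as in the alternating ordering of \cite{KKM}. Then $w(\vt)=4\min(\vt,\pi-\vt)/\pi$, and $\lambda^*<0.81$.

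\begin{theorem}\label{th:layer}
Under Condition \ref{c:layer}, sampling is a bijection from $\HH_{L,s}$ onto $\mathbb C^{X}$. There is an absolute constant $C$ such that, with $M=L+1$,
\[
\|f\|_\infty\le\exp\big(C\sqrt{(s+1)M}\,\log M\big)\max_{x\in X}|f(x)|,\qquad f\in\HH_{L,s}.
\]
The same expression, with a larger $C$, bounds $1/A$ and $B/A$.
\end{theorem}

\subsection{The best rotation of the HEALPix rings}

\begin{theorem}\label{th:twist}
Under Condition \ref{c:hp}, $\lambda^*\le\sqrt{3\pi}$ for every choice of the offsets. For the twisted grids, $\lambda^*=\sqrt{3\pi}$.
\end{theorem}

The default bandwidth of the HEALPix software is $3\Ns-1$ (see \cite{DW}). Since $3<\sqrt{3\pi}$, the twisted grids have bounded condition number at this bandwidth for large $\Ns$, uniformly in the spin. The standard offsets do not have this property (Remark \ref{rem:standard}). The twist keeps the cost of the transforms, but the nodes are no longer the centres of the hierarchical pixels.

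\subsection{Fields that are not band-limited}
Let $\hat a_{\ell,m;s}$ be the coefficients of the least squares fit in $\HH_{L,s}$ to the samples of $T_s$. Define $\hat C_{\ell,E}$ and $\hat C_{\ell,B}$ from them as in Section \ref{sec:back}.

\begin{corollary}\label{cor:field}
Assume \eqref{eq:iso} and $A>0$, and put $R_L=\sum_{\ell>L}(2\ell+1)C_{\ell;s}$. Then
\[
\sum_{\ell\le L}(2\ell+1)\sum_{*\in\{E,B\}}\Big(\hat C_{\ell,*}^{1/2}-C_{\ell,*}^{1/2}\Big)^2\le\sum_{\ell\le L}\sum_m\Ex|\hat a_{\ell,m;s}-a_{\ell,m;s}|^2\le\frac{R_L}{A}.
\]
For the shuffled and twisted grids the right-hand side is $O(R_L)$ when $L\le\lambda M$, with $\lambda<\lambda^*$ fixed and $M$ large. For the layered grid with fixed $s$, if $C_{\ell;s}=O(e^{-c\ell^\alpha})$ with $c>0$ and $\alpha>1/2$, it is at most $e^{-(c-o(1))L^\alpha}$.
\end{corollary}

In particular, the total magnetic power that aliasing creates from a purely electric field is at most $R_L/A$.

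\begin{remark}[Limits of the results]
The constants in Theorems \ref{th:shuffle} and \ref{th:twist} come from a compactness argument, and we have no numerical values for them. Nothing is claimed for these grids at the endpoint $\lambda=\lambda^*$. We do not know whether the growth in Theorem \ref{th:layer} can be made polynomial with $O(L)$ rings.
\end{remark}

\section{A practical example}\label{sec:ex}
Table \ref{tab} gives the shuffled scheme on $M=16$ equiangular rings. Rings $p$ and $17-p$ have the same value of $\nu_p$, and we give the smaller size to the northern one. Note that the two rings closest to the equator are in the smaller half.

\begin{table}[ht]
\centering
\caption{The shuffled scheme with $M=16$ rings and $256$ nodes.}\label{tab}
\begin{tabular}{lcccccccc}
\toprule
$p$&1&2&3&4&5&6&7&8\\
\midrule
$\nu_p$&0.077&0.282&0.245&0.559&0.770&0.623&0.905&0.328\\
$n_p$&1&9&5&17&25&21&29&13\\
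$n_{17-p}$&3&11&7&19&27&23&31&15\\
\bottomrule
\end{tabular}
\end{table}

For the layered scheme, take $s=2$ and $L=63$, so that $r=28$. The three layers have $28$, $28$ and $6$ rings, of sizes $100$, $44$ and $10$. This makes $4092=64^2-2^2$ nodes. The Gauss--Legendre product grid for the same bandwidth has $64\cdot127=8128$ nodes.

\section{Proofs}\label{sec:proofs}

\subsection{Reduction to the plane}
Assume Condition \ref{c:sep}. Take a subsequence of values of $M$, and points $x_M$ with $M\sin\vt(x_M)\to\infty$. Identify the tangent plane at $x_M$ with $\mathbb R^2$, with axes in the directions of increasing $\vp$ and $\vt$. Along a further subsequence, the sets
\[
\{v\in\mathbb R^2:\exp_{x_M}(v/M)\in X_M\}
\]
converge as closed sets, in the sense of Kuratowski. We call every such limit $\Gamma$ a \emph{tangent set}. The rescaled rings have geodesic curvature tending to zero, so they become horizontal lines, which we call \emph{rows}. Moving $x_M$ by $O(1/M)$ shows that translates of tangent sets are tangent sets. By a diagonal argument, so are limits of translates.

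Let $\beta(\Gamma)$ be the infimum of the $\lambda$ for which some nonzero bounded function with spectrum in $\{|\xi|\le\lambda\}$ vanishes on $\Gamma$. We can multiply such a function by a Schwartz function with arbitrarily small spectrum. Hence the infimum is the same if only Schwartz functions are allowed.

\begin{lemma}\label{lem:local}
Under Condition \ref{c:sep}, $\lambda^*=\inf_\Gamma\beta(\Gamma)$, where $\Gamma$ runs over the tangent sets.
\end{lemma}

\begin{proof}
Write $\beta_*$ for the infimum.

\emph{Step 1: the upper bound.} If $L\le\lambda M$ and $\chi=1$ on $[0,2\lambda]$, then $|f(x)|^2=\int\Psi_M(x\cdot y)|f(y)|^2\diff y$. By \eqref{eq:loc} and Condition \ref{c:sep}, $\sum_{x\in X_M}|\Psi_M(x\cdot y)|\le CM^2$. Thus $B$ is bounded at every rate.

\emph{Step 2: rescaled limits.} Let $f_M$ have bandwidth at most $\lambda M$, any spin, and $\|f_M\|_\infty\le1$. Consider $f_M$ on $SO(3)$ in exponential coordinates, centred at a frame above any point $x_M$ and magnified by $M$. In these coordinates the fields $Z/M$ converge, with all derivatives, to constant vector fields. By \eqref{eq:bern}, a subsequence of $f_M$ converges locally uniformly with all derivatives. Restrict the limit to the plane of rotations about axes orthogonal to $x_M$. We obtain a function $F$ on $\mathbb R^2$ such that
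\[
|f_M(\exp_{x_M}(v/M))|\to|F(v)|\quad\text{locally uniformly},
\]
and $\|\partial_\omega^kF\|_\infty\le\lambda^k$ for all $k$ and all unit vectors $\omega$. The spectrum of $F$ lies in every strip $|\xi\cdot\omega|\le\lambda$, hence in the disc of radius $\lambda$.

\emph{Step 3: the uniform norm.} Let $\lambda<\beta_*$. We claim that, for large $M$,
\begin{equation}\label{eq:sup}
\|f\|_\infty\le C\max_{X_M}|f|,\qquad f\in\HH_{L,s},\quad s\le L\le\lambda M .
\end{equation}
Otherwise there is a subsequence with $\|f_M\|_\infty=|f_M(x_M)|=1$ and $\max_{X_M}|f_M|\to0$. If $M\sin\vt(x_M)$ is unbounded, Step 2 gives a function $F$ with $|F(0)|=1$ that vanishes on a tangent set. This contradicts $\lambda<\beta_*$.

In the remaining case, Step 2 applied at one of the poles gives a nonzero limit $F$. Fix $\delta>0$ with $\lambda+\delta<\beta_*$. For $k\ge1$ put
\[
h_{M,k}=\sin^{2k}\big(\lfloor\delta M/(2k)\rfloor\,\vt\big).
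\]
This is a polynomial in $\cos\vt$ of degree at most $\delta M$. For fixed $k$, the rescaled modulus of $h_{M,k}f_M$ converges to $\sin^{2k}(\delta|v|/(2k))|F(v)|$, which is not identically zero. Therefore
\[
\max_{X_M}|h_{M,k}f_M|\big/\|h_{M,k}f_M\|_\infty\to0 .
\]
Along each meridian, $h_{M,k}f_M$ vanishes to order $2k$ at both poles. By (Z), its maximum points are at distance at least $2k/(e(\lambda+\delta)M)$ from the poles. Let $k$ tend to infinity slowly enough with $M$, and normalize. We are back in the first case, with $\lambda+\delta$ in place of $\lambda$. This proves \eqref{eq:sup}.

\emph{Step 4: the quadratic norm.} Let $\lambda+\delta<\beta_*$, $L\le\lambda M$ and $d=\lfloor\delta M\rfloor$. The polynomial $Q=(d+1)^{-2}\sum_{\ell\le d}(2\ell+1)P_\ell$ satisfies $Q(1)=1$ and $\int Q(x\cdot y)^2\diff x=4\pi(d+1)^{-2}$. Apply \eqref{eq:sup}, at rate $\lambda+\delta$, to $y\mapsto Q(x\cdot y)f(y)$. This gives
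\[
|f(x)|^2\le C\sum_{y\in X_M}|f(y)|^2Q(x\cdot y)^2 .
\]
Integrating in $x$ bounds $1/A$, since $|X_M|=O(M^2)$. Hence $\lambda^*\ge\beta_*$.

\emph{Step 5: the converse.} Let $\lambda>\beta(\Gamma)$, where $\Gamma$ is obtained at the points $x_M$. Choose a nonzero Schwartz function $F$ that vanishes on $\Gamma$ and has spectrum in a disc of radius $\lambda'<\lambda$. Take $\chi=1$ on $[0,\lambda']$, with support in $[0,\lambda)$, and put
\[
f_M(x)=M^{-2}\int_{|v|\le M}\Psi_M\big(x\cdot\exp_{x_M}(v/M)\big)F(v)\diff v .
\]
This scalar function has bandwidth at most $\lambda M$. By \eqref{eq:loc} and the decay of $F$, we have $|f_M(x)|\le C(1+M\dist(x,x_M))^{-4}$. Also $f_M(\exp_{x_M}(v/M))\to F(v)$ locally uniformly. Thus $M^2\|f_M\|^2$ is bounded below, while Condition \ref{c:sep} gives $\sum_{X_M}|f_M|^2\to0$. The family is not stable at rate $\lambda$.
\end{proof}

\subsection{The shuffled scheme}
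We first show that ranking the rings produces sizes close to $2M\nu_p$.

\begin{lemma}\label{lem:rank}
Under Condition \ref{c:shuffle}, $n_p\le CM\sin\vt_p$. Moreover, $n_p=2M\nu_p+o(M\sin\vt_p)$ whenever $M\sin\vt_p\to\infty$.
\end{lemma}

\begin{proof}
For $0<\nu\le1$ let $\mathcal N(\nu)=\#\{p:\nu_p\le\nu\}$. We show that
\begin{equation}\label{eq:count}
\mathcal N(\nu)\le CM\nu,\qquad\text{and}\qquad \mathcal N(\nu)\sim M\nu\ \text{ as }M\nu\to\infty .
\end{equation}
This suffices, because $2\mathcal N((1-\delta)\nu_p)\le n_p\le2\mathcal N(\nu_p)$ for every $\delta\in(0,1)$.

Put $\psi(u)=1-\sqrt{(1-u^{-2})_+}$, which is uniformly continuous and at most $\min(1,u^{-2})$. The inequality $\nu_p\le\nu$ is equivalent to
\[
1-\{\bar p\gamma\}\le\psi(\sin\vt_p/\nu).
\]
The points $0,\gamma,\ldots,P\gamma$ are $1/(3P)$-separated modulo one. Hence at most $3P\delta$ integers $k\in[1,P]$ satisfy $1-\{k\gamma\}\le\delta$. Condition \ref{c:shuffle} makes $\sin\vt_p$ comparable to $\bar p/M$. So the rings with $2^j\nu<\sin\vt_p\le2^{j+1}\nu$ contribute at most $C2^{-j}M\nu$ to $\mathcal N(\nu)$, for each $j\ge0$. Those with $\sin\vt_p\le\nu$ contribute at most $CM\nu$. This proves the first part of \eqref{eq:count}.

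Now fix $j$, and divide the $O(2^jM\nu)$ rings with $\sin\vt_p\le2^j\nu$ into blocks of $J$ consecutive rings. On each block the oscillation of $\psi(\sin\vt_p/\nu)$ tends to zero as $M\nu\to\infty$. The sequence $\{k\gamma\}$ is equidistributed uniformly in its starting index. Let $M\nu$, then $J$, then $j$ tend to infinity. We obtain
\[
\mathcal N(\nu)=\frac M\pi\int_0^\pi\psi(\sin\vt/\nu)\diff\vt+o(M\nu).
\]
The integral tends to zero with $\nu$. With $t=\cot\vt$, its derivative in $\nu$ is $\int\nu(1-\nu^2-\nu^2t^2)^{-1/2}\diff t=\pi$, where $t$ ranges over the interval on which the radicand is positive. So the integral equals $\pi\nu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:shuffle}]
Condition \ref{c:sep} follows from Lemma \ref{lem:rank} and the separation of the rings. Counting dimensions gives $\lambda^*\le1$. By Lemma \ref{lem:local}, it remains to prove that $\beta(\Gamma)\ge1$ for every tangent set.

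Write $(x,y)$ for the coordinates in the plane. The rows of $\Gamma$ lie at distinct heights $y_k=\pi k+O(1)$, $k\in\mathbb Z$. Passing to a subsequence, let $u_k\in[0,1]$ be the limit of $\{\bar p\gamma\}$ along the rings that converge to row $k$. Put $\kappa_k=\sqrt{1-u_k^2}$. By Lemma \ref{lem:rank}, if $\kappa_k>0$ then row $k$ carries an arithmetic progression with step $\pi/\kappa_k$. Uniform equidistribution passes to the limit. Hence
\begin{equation}\label{eq:density}
\{k:\kappa_k>a\}\ \text{ has density }\ \sqrt{1-a^2}\ \text{ in }\mathbb Z,\qquad0<a<1 .
\end{equation}

Suppose that a nonzero Schwartz function $F$, with spectrum in the disc of radius $\lambda<1$, vanishes on $\Gamma$. Let $\widetilde F(\xi,y)$ be its Fourier transform in $x$. Let $a\in(0,\lambda]$ be the largest value of $|\xi|$ on the support of $\widetilde F$. By Shannon's theorem, $F(\cdot,y_k)$ vanishes identically whenever $\kappa_k>a$.

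Choose $\delta\in(0,a)$ with $\lambda^2-(a-\delta)^2<1-a^2$, and let $a-\delta\le|\xi|\le a$. The function $y\mapsto\widetilde F(\xi,y)$ is entire and bounded by $Ce^{b|\operatorname{Im}y|}$, where $b=\sqrt{\lambda^2-\xi^2}<\sqrt{1-a^2}$. By \eqref{eq:density}, its number $n(R)$ of zeros in $|y|\le R$ is at least $(2\sqrt{1-a^2}/\pi-o(1))R$. If the function were not identically zero, Jensen's formula would give
\[
\int_1^R\frac{n(t)}t\diff t\le\frac{2b}\pi R+O(1),
\]
which is impossible. Thus $\widetilde F$ vanishes for $|\xi|\ge a-\delta$. This contradicts the definition of $a$.
\end{proof}

\subsection{Rings of locally equal size}

\begin{lemma}\label{lem:rows}
Assume Condition \ref{c:sep}. Suppose that a tangent set consists of rows at heights $y_k=y_0+kh$, each carrying a progression with the same step $2\pi/g$. Then $(\lambda^*)^2\le g^2/4+\pi^2/(4h^2)$.
\end{lemma}

\begin{proof}
The points of row $k$ are the solutions of $e^{\ii gx}=\sigma_k$, for some unimodular $\sigma_k$. Fix $b>\pi/(2h)$. Consider pairs $(u,v)$ of trigonometric polynomials of period $Ph$ with frequencies in $[-b,b]$. For some $\delta>0$ and all large integers $P$, these pairs form a space of dimension at least $(1+3\delta)P$. So there is a nonzero pair such that
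\[
\sigma_ku(y_k)+v(y_k)=0\qquad(0\le k<P),
\]
and such that $u$ and $v$ both vanish to order $\lfloor\delta P\rfloor$ at $y_0$.

Normalize so that $\max(\|u\|_\infty,\|v\|_\infty)=1$. By (Z), this maximum is attained at a point of $[y_0,y_0+Ph]$ whose distance from both ends tends to infinity with $P$. Translate that point to the origin, and pass to a subsequential limit of
\[
e^{\ii gx/2}u(y)+e^{-\ii gx/2}v(y).
\]
The limit is bounded and nonzero, and its spectrum lies in the disc of radius $\sqrt{g^2/4+b^2}$. It vanishes on a limit of translates of the given tangent set. Lemma \ref{lem:local} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:smooth}]
At colatitude $\vt$, Lemma \ref{lem:rows} applies with $h=\pi$ and $g=w(\vt)/\sin\vt$. If $\lambda^*=1$, it follows that $w(\vt)\ge\sqrt3\sin\vt$ for all $\vt$. Summing over the rings gives the last assertion.
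\end{proof}

For the twisted grids we need an uncertainty principle for quadratic phases.

\begin{lemma}\label{lem:chirp}
Let $\sigma_k=\exp\ii(2\pi\gamma k^2+\omega k+\omega')$, with $\omega,\omega'$ real. Let $u,v\in\ell^2(\mathbb Z)$ have spectra in closed arcs $I,J$ with $|I|+|J|<2\pi$. If $u_k+\sigma_kv_k=0$ for all $k\ge0$, then $u=v=0$.
\end{lemma}

\begin{proof}
Let $I',J'$ be the $\delta$-neighbourhoods of $I,J$, and let $I'',J''$ be their $2\delta$-neighbourhoods. Choose $\delta>0$ so that $|I''|+|J''|<2\pi$. Let $\chi_I,\chi_J$ be continuous functions from the circle to $[0,1]$, equal to one on $I',J'$ and zero outside $I'',J''$, respectively.

On $\ell^2(\mathbb Z)$, let $(Uw)_k=w_{k+1}$, let $V=\sigma U\sigma^{-1}$, and let $V'$ be multiplication by $e^{-4\pi\ii\gamma k}$. Then $UV=e^{-4\pi\ii\gamma}VU$ and $UV'=e^{-4\pi\ii\gamma}V'U$. By (R),
\[
\|\chi_I(U)\chi_J(V)\|=\|\chi_I(U)\chi_J(V')\| .
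\]
Sequences in the range of $\chi_J(V')$ are supported on a fixed set of uniform density $|J''|/(2\pi)$. By (K), a fixed proportion of their energy lies outside $I''$. So the common norm is some $\rho<1$.

If $u',v'$ have spectra in $I',J'$, then $u'=\chi_I(U)u'$ and $\sigma v'=\chi_J(V)\sigma v'$. Hence $|\langle u',\sigma v'\rangle|\le\rho\|u'\|\|v'\|$, and
\begin{equation}\label{eq:angle}
\|u'\|+\|v'\|\le C\|u'+\sigma v'\| .
\end{equation}

For a large integer $d$, put $n=\lfloor\delta d/e\rfloor$ and
\[
z_k=\left(\frac{\sin(\delta(k-d)/n)}{\delta(k-d)/n}\right)^n .
\]
This sequence has spectrum in $[-\delta,\delta]$. It satisfies $z_d=1$, and $|z_k|\le e^{-n}$ for $k<0$. Applying \eqref{eq:angle} to $zu$ and $zv$ gives $|u_d|+|v_d|\le Ce^{-n}(\|u\|+\|v\|)$. Therefore $\sum_ku_k\zeta^k$ is holomorphic in an annulus $1<|\zeta|<1+c$. Its $L^2$ boundary values on the unit circle vanish on an arc, so it is zero. The same holds for $v$.
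\end{proof}

\begin{proof}[Proof of Theorem \ref{th:twist}]
In the northern cap we have $\sin(\vt_p/2)=p/(\sqrt6M)$. Differentiating this relation, and the one for the equatorial belt, gives Condition \ref{c:sep} and shows that every tangent set has the form in Lemma \ref{lem:rows}. At limiting colatitude $\vt\le\pi/2$, the parameters are
\[
g=\begin{cases}2\sqrt6/\cos(\vt/2),&\cos\vt\ge2/3,\\ 4/\sin\vt,&\cos\vt\le2/3,\end{cases}\qquad h=\frac g6 .
\]
The two expressions agree at $\cos\vt=2/3$, and the southern values are symmetric. Thus $g$ ranges over $[4,12/\sqrt5]$. This interval contains $\sqrt{6\pi}$, and for this value Lemma \ref{lem:rows} gives $(\lambda^*)^2\le3\pi$, whatever the offsets.

Now let $\Gamma$ be a tangent set of the twisted grids, with base points of longitude $\vp_M$ near ring $p_M$. Row $k$ is given by $e^{\ii gx}=\sigma_k$, where
\[
\sigma_k=\lim\exp\ii\big(2\pi\gamma(p_M+k)^2-n_{p_M+k}\,\vp_M\big).
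\]
The function $p\mapsto n_p$ is piecewise affine, with two corners. Along a subsequence, each corner either stays at a fixed value of $k$ or escapes to infinity. After renumbering the rows, $\sigma_k$ therefore has the form in Lemma \ref{lem:chirp} for all $k\ge0$.

Let $F$ be a Schwartz function that vanishes on $\Gamma$, with spectrum in the disc of radius $\lambda<\sqrt{3\pi}$. Note that $\lambda<4\le g$ and $\lambda<\pi\sqrt5/2\le\pi/h$. Fix $\xi\in[0,g]$. Poisson's formula on row $k$ has at most two nonzero terms, and reads
\[
u_k+\sigma_kv_k=0,\qquad u_k=\widetilde F(\xi-g,y_k),\quad v_k=\widetilde F(\xi,y_k).
\]
The sequences $u$ and $v$ have spectra in arcs of lengths $2h\sqrt{(\lambda^2-(g-\xi)^2)_+}$ and $2h\sqrt{(\lambda^2-\xi^2)_+}$. If one length is zero, their sum is at most $2h\lambda<2\pi$. Otherwise, by concavity and the inequality between arithmetic and geometric means, the sum is at most
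\[
4h\sqrt{\lambda^2-g^2/4}=\frac43\cdot\frac g2\sqrt{\lambda^2-g^2/4}\le\frac23\lambda^2<2\pi .
\]
Lemma \ref{lem:chirp} gives $u=v=0$. As $\xi$ was arbitrary, $F$ vanishes identically on every row. Since $\lambda<\pi/h$, Shannon's theorem gives $F=0$. Thus $\beta(\Gamma)\ge\sqrt{3\pi}$, and Lemma \ref{lem:local} applies.
\end{proof}

\begin{remark}\label{rem:standard}
With the standard offsets, $\epsilon_p=1/2$ throughout the caps. The tangent sets taken inside a cap at $\vp=0$ then lie in the zero set of $\cos(gx/2)$, and $g/2<3$. By Step 5 of the proof of Lemma \ref{lem:local}, these grids are not uniformly stable at bandwidth $3\Ns-1$.
\end{remark}

\subsection{The layered scheme}
In this subsection all constants are absolute.

We first check that the integers $k_i$ exist. Since $1\le N_i\le2M-1$, the square root in the definition of $\varrho_i$ lies in $[M^{-1/2},2M]$. Every nonzero cosine in Condition \ref{c:layer} has modulus at least $1/M$. So a nonzero cotangent has modulus at least $M^{-3/2}$, and it moves by at least $M^{-11/2}>2M^{-7}$ when $k_i$ increases by one. A zero cotangent can occur only in the last layer, because $r$ is even, and it causes no conflict. Each pair formed by an old ring and a new ring therefore excludes at most one value of $k_i$. Hence $k_i\le M^2$ and $\varrho_i\le3M$.

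We use the variables
\[
x=\tan(\vt/2)=e^{-\eta},\qquad t=\cot\vt=\sinh\eta,\qquad 1/\sin\vt=\cosh\eta .
\]
Let $\mathcal P_\ell=\{f\cosh^\ell\eta:f\in\HH_{\ell,s}\}$ for $\ell\ge s$, and $\mathcal P_{s-1}=\{0\}$. By \eqref{eq:profile}, $F=\sum_{|m|\le\ell}F_me^{\ii m\vp}$ belongs to $\mathcal P_\ell$ exactly when each $F_m$ is a combination of the powers $x^a$ with
\begin{equation}\label{eq:exps}
a=|m+s|-\ell,\ \ |m+s|-\ell+2,\ \ \ldots,\ \ \ell-|m-s| .
\end{equation}
The midpoint of this progression lies in $[-s,s]$.

Let $\mathrm T_n$ be the Chebyshev polynomial, and put
\[
\Omega_i(t)=\mathrm T_{r_i}(t/\varrho_i),\qquad W_i(t)=\exp\big(r_i\arccosh\max(1,|t|/\varrho_i)\big).
\]
Then $|\Omega_i|\le W_i$, and $\Omega_i$ vanishes exactly on the rings of layer $i$. It is a combination of $x^{-r_i},x^{-r_i+2},\ldots,x^{r_i}$ whose extreme coefficients are nonzero.

\begin{lemma}\label{lem:divide}
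Every $F\in\mathcal P_{L_i}$ can be written as $F=G+\Omega_iF'$, with $F'\in\mathcal P_{L_{i+1}}$ and
\[
|G|\le M^{C(s+1)}\,W_i(t)\max_{\text{layer }i}|F|\qquad\text{for }|t|\le3M .
\]
\end{lemma}

\begin{proof}
Write $\ell,n,N,\Omega$ for $L_i,r_i,N_i,\Omega_i$. Let $\vt_j,x_j,\eta_j,t_j$ refer to the $j$th ring of the layer, and put $\psi_j=(2j-1)\pi/(2n)$.

\emph{Step 1: the aliases cancel.} Since $n\le\ell+1-s$, we have $N\ge\ell+1+s$. So two distinct orders in $[-\ell,\ell]$ that are congruent modulo $N$ have the form $m>s$ and $m-N<-s$. For such a pair, \eqref{eq:exps} and $N=2\ell+2-n$ show that $x^{n-2}F_m\overline{F_{m-N}}$ is a polynomial in $x^2$ of degree at most $n-2$. Its divided difference at the $n$ points $x_j^2$ vanishes. Writing $\Omega=x^{-n}\omega(x^2)$, this means that
\[
\sum_{j=1}^n\frac{x_j^{n-2}}{\omega'(x_j^2)}F_m(\vt_j)\overline{F_{m-N}(\vt_j)}=0 .
\]
Differentiating $\Omega$ with respect to $\eta$ at $\eta_j$ gives
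\[
-2x_j^{2-n}\omega'(x_j^2)=\Omega'(t_j)\cosh\eta_j=\frac{(-1)^{j-1}n}{\varrho_i\sin\psi_j\sin\vt_j}.
\]
So the coefficients of the sum are proportional to $(-1)^jw_j$, where $w_j=\sin\psi_j\sin\vt_j$. At the nodes of the $j$th ring we have $e^{\ii N\vp}=(-1)^j$. Consequently
\[
\sum_{j=1}^n\frac{w_j}N\sum_{\text{ring }j}|F|^2=\sum_{j=1}^nw_j\sum_m|F_m(\vt_j)|^2 .
\]
Since $(2M)^{-2}\le w_j\le1$, it follows that
\begin{equation}\label{eq:coef}
|F_m(\vt_j)|\le2M^{3/2}\max_{\text{layer }i}|F|\qquad\text{for all }m,j .
\end{equation}

\emph{Step 2: division.} For each $m$, lengthen or shorten the progression \eqref{eq:exps} to exactly $n$ terms, moving its midpoint by at most one. The new midpoint $a_0$ satisfies $|a_0|\le s+1$. Let $G_m$ be the unique combination of these $n$ powers that agrees with $F_m$ at $x_1,\ldots,x_n$.

If the original progression had at most $n$ terms, then $G_m=F_m$. Otherwise $F_m-G_m$ is divisible by $\Omega$, and the exponents of the quotient are those of \eqref{eq:exps} with $\ell-n$ in place of $\ell$. Thus $G=\sum_mG_me^{\ii m\vp}$ satisfies $(F-G)/\Omega\in\mathcal P_{\ell-n}$.

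Lagrange's formula reads
\[
G_m=\sum_{j=1}^nF_m(\vt_j)\,e^{-a_0(\eta-\eta_j)}\,\frac{\Omega(t)}{\Omega'(t_j)(t-t_j)}\cdot\frac{t-t_j}{\cosh\eta_j\,\sinh(\eta-\eta_j)} .
\]
The first fraction equals $\frac1n+\frac2n\sum_{k=1}^{n-1}\cos(k\psi_j)\mathrm T_k(t/\varrho_i)$, so its modulus is at most $2W_i(t)$. The second equals $\cosh\frac{\eta+\eta_j}2\big/\big(\cosh\eta_j\cosh\frac{\eta-\eta_j}2\big)$, which is at most $2$. For $|t|\le3M$, the exponential is at most $(8M)^{2(s+1)}$. Summing over $j$ and $m$ and using \eqref{eq:coef} proves the lemma.
\end{proof}

The scales $\varrho_i$ were chosen so that the product of the $W_i$ reproduces the weight $\cosh^M\eta$.

\begin{lemma}\label{lem:weight}
There is $H=M^{Cr}$ such that
\begin{align}
\prod_{k\le K}W_k(t)&\le H\cosh^M\eta&&\text{for }|t|\le3M,\label{eq:up}\\
\prod_{k<i}W_k(t)&\ge H^{-1}\cosh^M\eta&&\text{for }|t|\le\varrho_i,\ \ 1\le i\le K.\label{eq:down}
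\end{align}
\end{lemma}

\begin{proof}
We may assume $t\ge0$. For $0\le\mu<1$ put $\Phi_t(\mu)=\arccosh\max(1,t\mu/\sqrt{1-\mu^2})$. Then
\begin{equation}\label{eq:abel}
\int_0^1\Phi_t(\mu)\diff\mu=\frac12\log(1+t^2)=\log\cosh\eta .
\end{equation}
Indeed, both sides vanish at $t=0$, and the derivative of the left side is
\[
\int_{(1+t^2)^{-1/2}}^1\frac{\mu\diff\mu}{\sqrt{(1+t^2)\mu^2-1}}=\frac t{1+t^2}.
\]

Put $b_k=(L_k+1)/M$ and $\mu_k=(1+\varrho_k^2)^{-1/2}$, so that $\log W_k(t)=r_k\Phi_t(\mu_k)$. The interval $[b_{k+1},b_k]$ has length $r_k/M$ and midpoint $N_k/(2M)$. Since $0\le N_k/(2M)-\mu_k\le M^{-2}$, this interval contains $\mu_k$. Thus $\sum_k\log W_k(t)$ is a Riemann sum for $M\int_{b_{K+1}}^1\Phi_t$.

The function $\Phi_t$ is nondecreasing, and $0\le\Phi_t(\mu)\le\log(2+2t)-\frac12\log(1-\mu)$. Let $t\le3M$. On the first interval, both the term of the sum and the integral are $O(r\log M)$. By monotonicity, the total error on the other intervals is at most $r\Phi_t(b_2)=O(r\log M)$. Together with \eqref{eq:abel}, this gives \eqref{eq:up}.

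If $t\le\varrho_i$, then $\Phi_t$ vanishes on $[0,\mu_i]$. In that case the terms with $k\ge i$ are zero, and the integral can be extended to $[0,1]$. This gives \eqref{eq:down}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:layer}]
At a node of a layer $i>k$, the number $t/\varrho_k$ is at distance at least $M^{-8}/3$ from the zeros of $\mathrm T_{r_k}$. If $|t|\le\varrho_k$, the identity $\mathrm T_n(\cos\psi)=\cos n\psi$ gives $|\Omega_k(t)|\ge cM^{-8}$. If $|t|>\varrho_k$, then $|\Omega_k(t)|\ge W_k(t)/2$. So we can choose $D=M^{C(s+1)}$, at least as large as the constant in Lemma \ref{lem:divide}, such that
\[
|\Omega_k|\ge W_k/D\quad\text{at the nodes of all layers }i>k .
\]

Let $f\in\HH_{L,s}$ satisfy $|f|\le1$ on $X$. Start from $F^{(1)}=f\cosh^L\eta$ and apply Lemma \ref{lem:divide} repeatedly:
\[
F^{(i)}=G^{(i)}+\Omega_iF^{(i+1)},\qquad F^{(K+1)}=0 .
\]
Let $m_i$ be the maximum of $|F^{(i)}|$ over the nodes of layer $i$. At these nodes,
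\[
F^{(i)}=\frac{F^{(1)}}{\Omega_1\cdots\Omega_{i-1}}-\sum_{k<i}\frac{G^{(k)}}{\Omega_k\cdots\Omega_{i-1}} .
\]
We bound the first term by \eqref{eq:down}. In the others we use $|G^{(k)}|\le Dm_kW_k$ and $W_j\ge1$. This yields
\[
m_i\le D^{i-1}H+\sum_{k<i}D^{i-k+1}m_k ,
\]
and by induction $m_i\le(2D^2)^iH$.

Next, $F^{(1)}=\sum_i\Omega_1\cdots\Omega_{i-1}G^{(i)}$. By \eqref{eq:up},
\[
|f|\le KD(2D^2)^KH^2\cosh\eta\qquad\text{for }|t|\le3M ,
\]
and $\cosh\eta\le4M$ in this zone. Every point of the sphere is within $1/(3M)$ of the zone. By \eqref{eq:bern}, $\|f\|_\infty$ is at most $3/2$ times the supremum of $|f|$ there. Hence
\[
\log\|f\|_\infty\le C\big((s+1)K+r\big)\log M\le C'\sqrt{(s+1)M}\,\log M ,
\]
because $K\le1+M/r$ and $s+1\le M$.

By homogeneity this is the stated inequality. It shows that sampling is injective, and so bijective, since $|X|=\dim\HH_{L,s}$. The bounds on $1/A$ and $B/A$ follow from $\|f\|^2\le4\pi\|f\|_\infty^2\le M^2\|f\|^2$.
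\end{proof}

\subsection{Random fields}

\begin{proof}[Proof of Corollary \ref{cor:field}]
Write $T_s=T_{\le L}+T_{>L}$, and let $S(f)$ be the middle term of \eqref{eq:MZ}. Least squares reproduces $T_{\le L}$, so the error $\Delta\in\HH_{L,s}$ is the least squares fit to $T_{>L}$. Hence $A\|\Delta\|^2\le S(\Delta)\le S(T_{>L})$. By \eqref{eq:iso} and the identity $\sum_m|Y_{\ell,m;s}|^2=(2\ell+1)/(4\pi)$, we have $\Ex\, S(T_{>L})=R_L$. This proves the second inequality.

The first inequality is the triangle inequality in mean square, applied for each $\ell$ to the electric and magnetic parts, whose squared norms add up to the total. The remaining assertions follow from Theorems \ref{th:shuffle}, \ref{th:layer} and \ref{th:twist}.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BSS} Batson, J., Spielman, D. A., Srivastava, N.: Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.}, 41, 1704--1721 (2012)
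\bibitem{BF} Behmard, H., Faridani, A.: Sampling of bandlimited functions on unions of shifted lattices. \emph{J. Fourier Anal. Appl.}, 8, 43--58 (2002)
\bibitem{B} Beurling, A.: \emph{Collected Works, Vol. 2: Harmonic Analysis}. Birkh\"auser (1989)
\bibitem{CLX} zu Castell, W., La\'in Fern\'andez, N., Xu, Y.: Polynomial interpolation on the unit sphere II. \emph{Adv. Comput. Math.}, 26, 155--171 (2007)
\bibitem{CY} Cheng, Z., Yu, D.: Positive cubature on $S^2$: low-degree rigidity and uniform bounds. \emph{arXiv:2609.40210} (2026)
\bibitem{Da} Davidson, K. R.: \emph{$C^*$-Algebras by Example}. Amer. Math. Soc. (1996)
\bibitem{DW} Drake, K. P., Wright, G. B.: A fast and accurate algorithm for spherical harmonic analysis on HEALPix grids with applications to the cosmic microwave background radiation. \emph{J. Comput. Phys.}, 416, 109544 (2020)
\bibitem{DH} Driscoll, J. R., Healy, D. M.: Computing Fourier transforms and convolutions on the 2-sphere. \emph{Adv. Appl. Math.}, 15, 202--250 (1994)
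\bibitem{D} Durastanti, C.: Aliasing effects for samples of spin random fields on the sphere. \emph{arXiv:2408.17078} (2024)
\bibitem{DP} Durastanti, C., Patschkowski, T.: Aliasing effects for random fields over spheres of arbitrary dimension. \emph{Electron. J. Stat.}, 13, 3297--3335 (2019)
\bibitem{EKKM} Elahi, U., Khalid, Z., Kennedy, R. A., McEwen, J. D.: An optimal-dimensionality sampling for spin-$s$ functions on the sphere. \emph{arXiv:1809.01321} (2018)
\bibitem{GL} von Golitschek, M., Light, W. A.: Interpolation by polynomials and radial basis functions on spheres. \emph{Constr. Approx.}, 17, 1--18 (2001)
\bibitem{G} G\'orski, K. M., et al.: HEALPix: a framework for high-resolution discretization and fast analysis of data distributed on the sphere. \emph{ApJ}, 622, 759--771 (2005)
\bibitem{HS} Hortal, M., Simmons, A. J.: Use of reduced Gaussian grids in spectral models. \emph{Mon. Weather Rev.}, 119, 1057--1074 (1991)
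\bibitem{H} Huang, X.: Polynomial spaces are locally Paley--Wiener: spectral geometry and sampling redundancy. \emph{arXiv:2611.25844} (2026)
\bibitem{Ka} Kahane, J.-P.: Pseudo-p\'eriodicit\'e et s\'eries de Fourier lacunaires. \emph{Ann. Sci. \'Ecole Norm. Sup.}, 79, 93--150 (1962)
\bibitem{K} Khalid, Z.: An $O(L^3)$ spherical harmonic transform on $L^2$ samples. \emph{arXiv:2611.16441} (2026)
\bibitem{KKM} Khalid, Z., Kennedy, R. A., McEwen, J. D.: An optimal-dimensionality sampling scheme on the sphere with fast spherical harmonic transforms. \emph{IEEE Trans. Signal Process.}, 62, 4597--4610 (2014)
\bibitem{LN} Li, T.-H., North, G. R.: Aliasing effects and sampling theorems of spherical random fields when sampled on a finite grid. \emph{Ann. Inst. Statist. Math.}, 49, 341--354 (1997)
\bibitem{MP} Marinucci, D., Peccati, G.: \emph{Random Fields on the Sphere}. Cambridge University Press (2011)
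\bibitem{MO} Marzo, J., Ortega-Cerd\`a, J.: Equidistribution of Fekete points on the sphere. \emph{Constr. Approx.}, 32, 513--521 (2010)
\bibitem{MM} Matei, B., Meyer, Y.: Simple quasicrystals are sets of stable sampling. \emph{Complex Var. Elliptic Equ.}, 55, 947--964 (2010)
\bibitem{MW} McEwen, J. D., Wiaux, Y.: A novel sampling theorem on the sphere. \emph{IEEE Trans. Signal Process.}, 59, 5876--5887 (2011)
\bibitem{NPW} Narcowich, F. J., Petrushev, P., Ward, J. D.: Localized tight frames on spheres. \emph{SIAM J. Math. Anal.}, 38, 574--594 (2006)
\bibitem{OU} Olevskii, A., Ulanovskii, A.: On multi-dimensional sampling and interpolation. \emph{Anal. Math. Phys.}, 2, 149--170 (2012)
\bibitem{S} Szeg\H{o}, G.: \emph{Orthogonal Polynomials}. Amer. Math. Soc., 4th edition (1975)
\end{thebibliography}

\end{document}
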